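# Tails and Powers of the First Harmonic in Singular Slow Feature Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniform or Gaussian source, every solution of Slow Feature Analysis (SFA) is a polynomial in the slowest solution $g$. We ask whether, for a general source, the solutions are at least limits of such polynomials, and whether the eigenvalues $0<\lambda_1<\lambda_2<\dots$ decide this.

For every Sturm-Liouville problem with zero potential, finite mass, Neumann conditions and discrete spectrum, we prove that the powers of $g$ are complete if
$$\sum_n\ \prod_{j=2}^n\Big(1-\frac{\lambda_1}{\lambda_j}\Big)^{1/2}=\infty .$$
The condition is also necessary for constant dynamics and even, eventually log-concave $C^1$ densities on the line. For the density $\propto e^{-|s|^\alpha}$, the spectrum is discrete when $\alpha>1$, but completeness holds only when $\alpha\ge2$.

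The proof rests on a bound for the product of the two tails of $g$ in terms of finitely many eigenvalues. This bound is optimal up to an absolute factor for every choice of these eigenvalues. It also shows that a symmetric source with $\lambda_n\ge n\lambda_1$ has a first harmonic whose tail is at most an absolute constant times the standard Gaussian tail.

## 1 Introduction

SFA [14] looks for functions of a signal that change slowly in time. For a single source, its ideal outputs are the eigenfunctions $g_1,g_2,\dots$ of a Sturm-Liouville problem with zero potential. They are called *harmonics*, and the eigenvalues are called *delta values*. Richthofer and Wiskott [12] extended this theory to singular problems, such as sources on an unbounded interval.

Their appendix notes that Chebyshev polynomials turn the first harmonic of a uniform source into all the others. Hermite polynomials do the same for a Gaussian source. Exact identities of this kind belong to the classical families [3]. However, an approximate version underlies the source separation algorithm xSFA [13], which removes a source from the data by projecting out polynomials in its first harmonic.

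In the regular case, $g_1$ is bounded and monotonic, so Weierstrass' theorem justifies this step. In the singular case, $g_1$ may be unbounded, and one faces a moment problem for a distribution that is known only implicitly. This leads to our question:

> Are the higher harmonics limits of polynomials in the first, and can this be read off the delta values?

We first fix the setting and derive a product formula. Section 2 bounds the tails of $g_1$ by the delta values. Section 3 turns that bound into a completeness criterion, and Section 4 proves its necessity for a natural class of sources. The appendix proves an auxiliary version of Carleman's criterion.

### 1.1 The SFA Problem of a Single Source

**Definition 1 (source).** A *source* consists of an interval $I=(a,b)$, possibly unbounded, a probability density $p$ on $I$, and a function $K$, the *dynamics*. We require $0<p,K<\infty$ almost everywhere and local integrability of $1/r$, where $r=pK$. Set
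$$\Delta(f)=\int_I rf'^2,\qquad \mathcal F=\{f\in AC_{\rm loc}(I)\cap L^2(p):\Delta(f)<\infty\}.$$
The self-adjoint operator of this closed form is $\mathcal Df=-(rf')'/p$ with Neumann conditions.

Let $0=\lambda_0\le\lambda_1\le\dots$ be the min-max values of $\mathcal D$. We always assume that $\lambda_1$ lies below the essential spectrum. It is then a positive eigenvalue, and $g=g_1$ denotes a normalized eigenfunction. The symbols $\mathbb P$, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_k$ refer to $p$. Unnumbered constants $c,C>0$ may change from line to line. We write
$$P(x)=\int_a^xp,\qquad \bar P=1-P,\qquad e_x=1_{(x,b)}-\bar P(x),\qquad H(x)=\langle g,e_x\rangle=\int_x^b gp .$$

Let $v$ have mean zero and let $u=\mathcal D^{-1}v$. Testing against primitives of $\varphi/r$, with $\varphi$ bounded and compactly supported, gives $r(x)u'(x)=\langle v,e_x\rangle$. Hence
$$\langle v,\mathcal D^{-1}v\rangle=\int_I\langle v,e_x\rangle^2\,\frac{dx}{r(x)},\qquad rg'=\lambda_1H. \tag{1}$$
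Thus $\mathcal D^{-1}=T^*T$, where $Tv=\langle v,e_\cdot\rangle\in L^2(dx/r)$. The operator $TT^*$ has the positive kernel $\langle e_x,e_y\rangle=P(x)\bar P(y)$ for $x\le y$. The Perron-Frobenius theorem recovers the known facts [12] that $\lambda_1$ is simple and that we may take $H>0$. In particular, $g$ is strictly increasing.

### 1.2 The Associated String

Restricting the integral in (1) to a compact interval $J\subset I$ defines a trace class operator on the mean-zero functions. Let $1/\lambda_n^J$, $n\ge1$, be its nonzero eigenvalues in decreasing order. Let $g_n^J$ be the normalized eigenfunctions and put $H_n^J(x)=\langle g_n^J,e_x\rangle$.

As $J\uparrow I$, these operators increase strongly to $\mathcal D^{-1}$. With suitable signs,
$$\lambda_n^J\downarrow\lambda_n,\qquad H_1^J(x)\to H(x). \tag{2}$$
The first limit follows from the min-max principle. For the second, note that $\langle g_1^J,\mathcal D^{-1}g_1^J\rangle\ge1/\lambda_1^J\to1/\lambda_1$. Since $\lambda_2>\lambda_1$, this forces $g_1^J\to g$ in $L^2(p)$.

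**Lemma 1 (product formula).** *Let $x<y$ be interior points of $J$, and put $\varepsilon=P(x)\bar P(y)$ and $c_n=H_n^J(x)H_n^J(y)$. Let $\mu_1\le\mu_2\le\dots$ be the min-max values of*
$$\int_I \frac{h'^2}{p}\Big/\int_J\frac{h^2}{r} \tag{3}$$
*over functions $h$ that vanish at $a$, at $b$ and on $[x,y]$. Then $\mu_n\ge\lambda_n^J$, $\mu_1>\lambda_1^J$, and*
$$\Gamma(z):=\sum_{n\ge1}\frac{c_n}{1-z/\lambda^J_n}=\varepsilon\prod_{n\ge1}\frac{1-z/\mu_n}{1-z/\lambda^J_n}, \tag{4}$$
$$c_1=\varepsilon\Big(1-\frac{\lambda_1^J}{\mu_1}\Big)\prod_{n\ge2}\frac{1-\lambda_1^J/\mu_n}{1-\lambda_1^J/\lambda_n^J}. \tag{5}$$

*Proof of Lemma 1.* In the variable $u=P(s)\in(0,1)$, the kernel $\langle e_s,e_t\rangle$ is the Dirichlet Green function of $-d^2/du^2$. So $\lambda_n^J$ and $(\lambda_n^J)^{1/2}H_n^J$ are the eigenvalues and normalized eigenfunctions of a string with fixed ends and finite mass distribution $1_J\,ds/r$. Its Rayleigh quotient is (3), which gives $\mu_n\ge\lambda_n^J$. Its resolvent kernel at $(x,y)$ is $\Gamma(z)$.

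By the classical theory of finite strings [8], this kernel equals $\phi(x,z)\chi(y,z)/\phi(b,z)$. Here $\phi$ and $\chi$ are the solutions that equal $P$ near $a$ and $\bar P$ near $b$, respectively. All three factors are entire in $z$, of order at most $1/2$. Their zeros are simple and are the Dirichlet eigenvalues of $(a,x)$, $(y,b)$ and $(a,b)$. Hadamard factorization gives (4), and the residue at $\lambda_1^J$ gives (5). Since $c_1>0$, we have $\mu_1\neq\lambda_1^J$. ∎

## 2 Tails of the First Harmonic

The closest earlier result is due to Diaconis and Miclo [6]. They bound the amplitude of the first Dirichlet eigenvector of a reversible Markov chain by a product over the eigenvalues. Such a bound needs $\sum1/\lambda_n<\infty$, which already fails for the Gaussian source. For unbounded eigenfunctions, Cianchi and Maz'ya [4] obtain $L^k$ estimates from capacities on manifolds of finite volume. Ji and Weber [7] relate the admissible exponents $k$ to the bottom of the continuous spectrum on locally symmetric spaces. The following bound uses only eigenvalues, and its dependence on them is optimal.

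Define the one-sided weak moments
$$M_k^\pm=\sup_{t>0}\ t^k\,\mathbb P(\pm g>t).$$

**Theorem 1 (delta values bound the tails).** *Let $k\ge4$ and $R=\frac{k^2}{4(k-1)}\lambda_1$. Suppose that $\lambda_N<R\le\lambda_{N+1}$. Put $\kappa_n=\sqrt{1-\lambda_n/R}$ and*
$$\Pi_k=\prod_{n=2}^N\frac{\kappa_1+\kappa_n}{\kappa_1-\kappa_n}\Big(\frac{1-\kappa_n}{1+\kappa_n}\Big)^{\kappa_1}.$$

1. *With $C_0=1024e^4$, we have $M_k^+M_k^-\le C_0\,k^2\,\Pi_k^k$.*
2. *For any prescribed $k\ge4$ and $0<\lambda_1<\dots<\lambda_N<R$, some source has exactly these nonzero eigenvalues below $R$ and satisfies $M_k^+M_k^-\ge\frac1{29}k^2\,\Pi_k^k$.*

*Remarks.* Both $M_k^\pm$ are positive, so a discrete spectrum makes all moments of $g$ finite.

A single tail cannot be bounded in this way. The gamma sources $p\propto s^{\nu-1}e^{-s}$, $K=s$, all have $\lambda_n=n$. Their first harmonic is $(s-\nu)/\sqrt\nu$, and $M_k^+\to\infty$ as $\nu\to0$.

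**Corollary 1 (comparison with the Gaussian source).** *There is an absolute constant $C$ such that every source with $\lambda_n\ge n\lambda_1$ for all $n$ satisfies*
$$\mathbb P(g>t_+)\,\mathbb P(g<-t_-)\le C\,\frac{e^{-t_+t_-}}{t_+t_-}\qquad(t_\pm>0).$$
*If the source is also symmetric, then $\mathbb P(g>t)\le C\int_t^\infty e^{-u^2/2}\,du$ for all $t>0$.*

The proofs integrate $\log|\Gamma|$ along $[R,\infty)$ and discard the zeros of $\Gamma$, whose contribution has a favorable sign. This idea comes from trace formulas and sum rules [15, 10]. Here the measure is chosen to compare the points $0$ and $\lambda_1$.

For $0<\lambda_1<R$, put $\theta=\sqrt{1-\lambda_1/R}$. For $\tau,t>0$, define
$$z(\tau)=R(1+\tau^2),\qquad d\omega=\frac{2\theta}\pi\Big(\frac1{\theta^2+\tau^2}-\frac1{1+\tau^2}\Big)d\tau,\qquad \Omega(t)=\int\log\Big|1-\frac{z(\tau)}t\Big|\,d\omega .$$
The positive measure $\omega$ has mass $1-\theta$ and second moment $\theta(1-\theta)$. By Jensen's inequality,
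$$\int\log(1+\tau^2)\,d\omega\le(1-\theta)\log2. \tag{6}$$
For $\alpha>0$ and $\kappa$ nonnegative or purely imaginary, Poisson's formula gives
$$\frac2\pi\int_0^\infty\frac{\alpha\log|\tau^2+\kappa^2|}{\alpha^2+\tau^2}\,d\tau=2\log|\alpha+\kappa|. \tag{7}$$
With $\kappa=\sqrt{1-t/R}$, we obtain
$$\Omega(t)=2\log|\theta+\kappa|-2\theta\log|1+\kappa|-(1-\theta)\log(t/R). \tag{8}$$
For $t>\lambda_1$ this reads
$$\Omega(t)=\log\Big(1-\frac{\lambda_1}t\Big)+\log\beta(t),\qquad
\beta(t)=\begin{cases}\frac{\theta+\kappa}{\theta-\kappa}\big(\frac{1-\kappa}{1+\kappa}\big)^\theta,&t<R,\\ 1,&t\ge R.\end{cases} \tag{9}$$
For $t<R$ we have $\partial_\kappa\log\beta=\frac{2\theta}{\theta^2-\kappa^2}-\frac{2\theta}{1-\kappa^2}>0$. So $\beta$ is continuous, nonincreasing and at least $1$. In Theorem 1, $\theta=1-2/k$ and $\Pi_k=\prod_{n\ge2}\beta(\lambda_n)$.

*Proof of Theorem 1.*

*Statement 1.* Fix $R$ and points $x<y$ in $I$, and apply Lemma 1 with a large $J$. We temporarily drop the superscript $J$, so $\theta,\omega,\Omega,\beta$ are formed with $\lambda_1^J$. By (2) we may assume $\theta\ge0.47$. The probability measure $\tilde\omega=\omega/(1-\theta)$ then has density at most $2(1+\theta)/(\pi\theta)\le2$.

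As $t\to\infty$,
$$\int\big|\log|1-z/t|\big|\,d\omega\le\frac2t\int z\,d\omega-\Omega(t)=O(1/t).$$
We may therefore integrate the logarithm of (4) term by term. By (5), (9) and $\beta(\mu_n)\ge1$,
$$\int\log\frac{|\Gamma(z)|}\varepsilon\,d\omega\ \ge\ \log\frac{c_1}\varepsilon-\Omega(\lambda_1)-\sum_{n\ge2}\log\beta(\lambda_n). \tag{10}$$

To bound the left side, put $g_0=1$ and $c_0=-\varepsilon$. Since $\sum_{n\ge1}c_n=\Gamma(0)=\varepsilon$, we have
$$\Gamma(z)=zF(z),\qquad F(z)=\sum_{n\ge0}\frac{c_n}{\lambda_n-z}.$$
For all $n\ge0$ we have $c_n=-\langle g_n,1_{(a,x)}\rangle\langle g_n,1_{(y,b)}\rangle$. Bessel's inequality gives $\sum|c_n|\le\sqrt\varepsilon$.

Boole's lemma [11] states that a sum of this form with nonnegative coefficients of total $m$ exceeds $v$ in modulus on a real set of length at most $2m/v$. Splitting the coefficients by sign, we see that $\{|F|>v\}$ has length at most $4\sqrt\varepsilon/v$.

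Put $X(\tau)=R|F(z(\tau))|/\sqrt\varepsilon$. The set $\{X>v\}$ has length at most $4/v$ in the variable $\tau^2$, and hence at most $2/\sqrt v$ in the variable $\tau$. Consequently,
$$\int\log X\,d\tilde\omega\le\int_0^\infty\min(1,4e^{-u/2})\,du=\log16+2 .$$
Since $|\Gamma|/\varepsilon=(1+\tau^2)X/\sqrt\varepsilon$, this and (6) bound the left side of (10) by $(1-\theta)\log(32e^2/\sqrt\varepsilon)$.

Now let $J\uparrow I$. Only the indices $n\le N$ contribute to the sum in (10), so (2) yields
$$H(x)H(y)\le C_0^{1/k}\,\varepsilon^{1-1/k}\,e^{\Omega(\lambda_1)}\,\Pi_k .$$
Given $t_\pm>0$ with both tail probabilities positive, choose $x,y$ with $g(x)=-t_-$ and $g(y)=t_+$. Then $H(x)\ge t_-P(x)$ and $H(y)\ge t_+\bar P(y)$. Therefore
$$M_k^+M_k^-\le C_0\big(e^{\Omega(\lambda_1)}\Pi_k\big)^k. \tag{11}$$
Finally, (8) gives $e^{k\Omega(\lambda_1)}=(k-1)^2\big(\frac{k-2}{k-1}\big)^{2k}\le k^2$.

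*Statement 2.* We use reflectionless potentials [9, 5]. Given $1=\kappa_0>\dots>\kappa_N>0$, there is a smooth, exponentially decaying $W$ on $\mathbb R$ such that the negative eigenvalues of $-d^2/ds^2+W$ are exactly the $-\kappa_n^2$. Its normalized eigenfunctions satisfy $|\psi_n(s)|\sim\nu_n^\pm e^{-\kappa_n|s|}$ as $s\to\pm\infty$, where
$$\nu_n^+\nu_n^-=2\kappa_n\prod_{m\ne n}\frac{\kappa_n+\kappa_m}{|\kappa_n-\kappa_m|}$$
is the modulus of the residue of the transmission coefficient at $i\kappa_n$.

Take $p=\psi_0^2$ and $K=R$. Multiplication by $\psi_0$ carries $\mathcal D$ to $R(-d^2/ds^2+W+1)$. So this source has the prescribed eigenvalues, and $g=\pm\psi_1/\psi_0$. Using $k(1-\kappa_1)=2$ and $\frac{1+\kappa_1}{1-\kappa_1}=k-1$, we get
$$M_k^+M_k^-\ge\lim_{s\to\infty}|g(s)g(-s)|^k\,\bar P(s)P(-s)=\frac{(\nu_1^+\nu_1^-)^k}{4(\nu_0^+\nu_0^-)^{k-2}}=\Big(1-\frac2k\Big)^k(k-1)^2\,\Pi_k^k .$$
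For $k\ge4$ the factor in front of $\Pi_k^k$ is at least $9k^2/256>k^2/29$. ∎

*Proof of Corollary 1.* Rescale $K$ so that $\lambda_1=1$, and put $k=t_+t_-$. The claim is trivial for $k<4$. Otherwise let $L=\lfloor R\rfloor\ge k/8$. Since $\beta$ is nonincreasing, (9) gives
$$\Omega(1)+\log\Pi_k\le\Omega(1)+\sum_{n=2}^L\log\beta(n)=\log L+\sum_{n=1}^L\Omega(n).$$
The function $\Omega(t)+\frac2k\log t=\int\log(z-t)\,d\omega$ decreases on $(0,R]$. Together with $L!\ge\sqrt L\,(L/e)^L$, this shows
$$\sum_{n=1}^L\Omega(n)\le\int_0^L\Omega-\frac{\log L}k .$$
On $[L,R]$ we have $\Omega\ge\Omega(R)=\log(1-1/R)\ge-C/k$. By Fubini's theorem, (7) and $R(1-\theta^2)=1$,
$$\int_0^R\Omega=R\int\big[(1+\tau^2)\log(1+\tau^2)-\tau^2\log\tau^2\big]d\omega=2\log(1+\theta)+(R-1)\log\Big(1-\frac1R\Big).$$
The last term is $-1+O(1/k)$, and $L(1+\theta)^2\le R(1+\theta)^2=k-1$. Hence (11) gives $M_k^+M_k^-\le C(k/e)^k/k$. Dividing by $(t_+t_-)^k=k^k$ proves the first claim.

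For a symmetric source, $g$ is odd. The second claim follows by taking $t_\pm=t$ and using the usual lower bound for the Gaussian tail. ∎

## 3 Completeness of the Powers of the First Harmonic

From now on the spectrum is discrete. Put $d_1=1$ and
$$d_n=\prod_{j=2}^n\Big(1-\frac{\lambda_1}{\lambda_j}\Big)^{1/2}.$$

**Theorem 2 (spectral criterion for completeness).** *If $\sum_nd_n=\infty$, then the polynomials in $g$ are dense in $\mathcal F$ for the norm $(\|f\|_2^2+\Delta(f))^{1/2}$. In particular, they are dense in $L^2(p)$.*

*Remarks.* No symmetry or smoothness is assumed. By the Rayleigh-Ritz principle, SFA over polynomials in $g$ of growing degree then recovers every harmonic and every delta value. For the Gaussian source, $d_n=n^{-1/2}$.

Theorem 1 controls only a product of tails, so we need Carleman's criterion in a matching form. We claim no novelty for the next lemma and prove it in the appendix.

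**Lemma 2 (two-sided Carleman criterion).** *Let $\rho$ be a finite measure on $\mathbb R$ whose one-sided moments $m_l^\pm=\int_{\pm t>0}|t|^l\,d\rho$ are all finite and positive. If $\sum_l(m_l^+m_l^-)^{-1/(2l)}=\infty$, then polynomials are dense in $L^2(\rho)$.*

*Proof of Theorem 2.* Normalize $\lambda_1=1$ and put
$$D(t)=\prod_{n\ge2,\ \lambda_n<t}(1-1/\lambda_n)^{1/2}.$$
This function is nonincreasing, and $D(t)\ge\sum_{n\ge2,\ \lambda_n\ge t}(d_{n-1}-d_n)$. Hence
$$\int_0^\infty D\ge\sum_{n\ge2}\lambda_n(d_{n-1}-d_n)\ge\frac12\sum_{n\ge2}d_{n-1}=\infty,$$
so $\sum_j2^jD(2^j)=\infty$.

*Choice of scales.* Call $j\ge0$ *good* if $4^jD(2^j)\ge4^iD(2^i)$ for all $0\le i\le j$. If $i$ is the last good index not exceeding an arbitrary $j$, then $2^jD(2^j)\le2^{i-j}\,2^iD(2^i)$. Therefore
$$\sum_{j\ \rm good}2^jD(2^j)=\infty. \tag{12}$$

*Estimate at a good scale.* Let $j\ge4$ be good and put $k=2^j$. Then $D(k)\ge k^{-2}$. For $0\le i<j$,
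$$\sum_{n\ge2,\ 2^i\le\lambda_n<k}\frac1{\lambda_n}\le2\log\frac{D(2^i)}{D(k)}\le3(j-i).$$
So at most $6(j-i)2^i$ of the $\lambda_n$ with $n\ge2$ lie in $[2^i,2^{i+1})$. For $t<R$, (6) and $2R\le k$ give $\Omega(t)\le\frac2k\log(k/t)$. By (9),
$$\Pi_k\le D(k)^{-2}\exp\Big(\frac2k\sum_{n\ge2,\ \lambda_n<k}\log\frac k{\lambda_n}\Big)\le D(k)^{-2}\exp\Big(12\sum_{m\ge1}m^22^{-m}\Big).$$
Let $g_\pm$ be the positive and negative parts of $g$. Integrating their tails gives $\mathbb E g_\pm^{k/2}\le2(M_k^\pm)^{1/2}$. Theorem 1 now yields
$$\|g_+\|_{k/2}\,\|g_-\|_{k/2}\le C\,D(k)^{-2}. \tag{13}$$

*Density.* Let $\rho$ be the image of the probability measure $rg'^2\,ds$ under $g$. By (1), its density at $t$ is $\mathbb E[g\,1_{g>t}]$. Hence $m_l^\pm=\mathbb E g_\pm^{l+2}/(l+1)$. For $k/4\le l\le k/2-2$, (13) and $D(k)\ge k^{-2}$ give
$$(m_l^+m_l^-)^{-1/(2l)}\ge c\,D(k)^{1+2/l}\ge c\,D(k).$$
These ranges of $l$ are disjoint for different $j$, and each contains at least $k/8$ integers. By (12) and Lemma 2, polynomials are dense in $L^2(\rho)$.

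For $f\in\mathcal F$, write $f'/g'=\varphi(g)$ with $\varphi\in L^2(\rho)$. For a polynomial $Q$,
$$\Delta(f-Q(g))=\int(\varphi-Q')^2\,d\rho,$$
and this can be made arbitrarily small. Choose the constant term of $Q$ so that $f-Q(g)$ has mean zero. Then $\|f-Q(g)\|_2^2\le\Delta(f-Q(g))$, because $\lambda_1=1$. ∎

## 4 Necessity of the Criterion

For constant dynamics, the condition $|p'|/p\to\infty$ makes the spectrum discrete [12, Theorem 5]. When the divergence is monotone and the source is symmetric, the criterion of Theorem 2 is exact. It can then also be checked from $p$ and $\lambda_1$ alone.

**Theorem 3 (characterization of completeness).** *Let $I=\mathbb R$, $K=1$ and $p=e^{-V}$, where $V$ is even and $C^1$. Assume that $V'$ is eventually nondecreasing and tends to $\infty$. Choose $s_0>0$ so that $V'$ is nondecreasing and at least $4\sqrt{\lambda_1}$ on $[s_0,\infty)$. On that interval put*
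$$\gamma=\tfrac12\Big(V'-\sqrt{V'^2-4\lambda_1}\Big),\qquad \tilde g(s)=\exp\int_{s_0}^s\gamma .$$
*The following are equivalent:*

1. *The polynomials in $g$ are dense in $L^2(p)$.*
2. *$\sum_nd_n=\infty$.*
3. *$\int_{s_0}^\infty V'/\tilde g\;ds=\infty$.*

**Corollary 2 (thresholds).**

1. *The polynomials in $g$ are dense for every source with $\lambda_n\ge\frac12n\lambda_1$ for all large $n$. No smaller constant can replace $\frac12$.*
2. *Let $K=1$ and $p\propto e^{-|s|^\alpha}$ with $\alpha>1$. The polynomials in $g$ are dense if and only if $\alpha\ge2$. For $1<\alpha<2$, no harmonic $g_n$ with $n\ge2$ is an $L^2(p)$ limit of polynomials in $g$.*

We use two classical facts about a density $f$ on $\mathbb R$ with all moments finite [1, 2]:

- (Krein) If $\int\frac{\log f(t)}{1+t^2}\,dt>-\infty$, then polynomials are not dense in $L^2(f)$.
- (M. Riesz) If polynomials are not dense in $L^2(f)$, then every element of their closure is the restriction of an entire function.

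We first deduce the corollary from Theorems 2 and 3.

*Proof of Corollary 2.*

*Statement 1.* The hypothesis gives $d_n\ge c\prod_{j=3}^n(1-2/j)^{1/2}\ge c/n$, so Theorem 2 applies.

For sharpness, take $V=s^2/2+A\log\cosh s+\text{const}$ with $A\ge0$. Then $\mathcal D$ is unitarily equivalent to the Schrödinger operator with potential $V'^2/4-V''/2=s^2/4+O(1+|s|)$. Comparison with harmonic oscillators gives $\lambda_n/n\to1$.

The eigenvalue $\lambda_1$ is continuous in $A$ and equals $1$ at $A=0$. Log-concavity gives $\min(P,\bar P)\le p/(2p(0))$, so Cheeger's inequality gives $\lambda_1\ge p(0)^2$. This tends to $\infty$ with $A$. Hence, for any $\delta>0$, some $A$ has $\lambda_1=2+\delta$. For that source,
$$\frac{\lambda_n}{n\lambda_1}\to\frac1{2+\delta},\qquad d_n=n^{-1-\delta/2+o(1)} .$$
Completeness fails by Theorem 3.

*Statement 2.* We have $\gamma\sim\lambda_1/V'$. For $\alpha>2$, $\tilde g$ is bounded and the integral in Theorem 3 diverges. The case $\alpha=2$ is Gaussian. For $\alpha<2$, $\log\tilde g$ grows like $s^{2-\alpha}$ and the integral converges.

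In the last case, suppose that some $g_n$ with $n\ge2$ is a limit of polynomials in $g$. Then $g_n=\Phi(g)$ with $\Phi$ entire and not affine. The two eigenvalue equations give
$$\Phi''(g)\,g'^2=\lambda_1g\,\Phi'(g)-\lambda_n\Phi(g).$$
Since $g'$ is continuous and positive, it is a real analytic function of $g$. Thus $g$ is real analytic, and so is $V'=(g''+\lambda_1g)/g'$. This is false at $s=0$. ∎

*Proof of Theorem 3.* The function $g$ is odd and $C^2$, with $g'>0$. On $[s_0,\infty)$ we have $\gamma V'=\gamma^2+\lambda_1$ and $\lambda_1/V'\le\gamma\le V'/2$. We first show that, on this interval,
$$g'\le\gamma g,\qquad c\,\tilde g\le g\le C\,\tilde g. \tag{14}$$
Fix $x\ge s_0$ and put $\gamma_0=\gamma(x)$. On $[x,\infty)$,
$$\big(p(g'-\gamma_0g)\big)'=(\gamma_0V'-\lambda_1)pg-\gamma_0pg'\ge-\gamma_0\,p(g'-\gamma_0g).$$
So $e^{\gamma_0s}p(g'-\gamma_0g)$ is nondecreasing there. It is integrable, because $g$, $g'$ and $e^{\gamma_0s}$ lie in $L^2(p)$. It is therefore nonpositive, which gives $g'(x)\le\gamma(x)g(x)$.

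The function $\eta=g'/g>0$ now satisfies
$$\eta'=-(\gamma-\eta)(V'-\gamma-\eta)\le-\sqrt{\lambda_1}\,(\gamma-\eta).$$
Hence $\gamma-\eta\ge0$ is integrable, and (14) follows.

*Statement 2 implies Statement 1.* This is Theorem 2.

*Statement 1 implies Statement 3.* Suppose that the integral converges. By (14), $\int_{s_0}^\infty V'/g<\infty$, and in particular $g\to\infty$. The distribution of $g$ has an even, continuous, positive density $f$, given by $f(g)=p/g'$. Since $\gamma$ is bounded, (14) gives $-\log f(g)\le V+\log g+C$ on $[s_0,\infty)$. Integration by parts gives
$$\int_{s_0}^\infty\frac{Vg'}{g^2}\le C+\int_{s_0}^\infty\frac{V'}g<\infty .$$
Krein's condition holds, so the polynomials are not dense.

*Statement 3 implies Statement 2.* Fix $x\ge s_0$ and put $L=L(x)=\lfloor V'(x)^2/(4\lambda_1)\rfloor\ge4$. Apply Lemma 1 at the points $-x$ and $x$. For $h$ with compact support in $(x,\infty)$,
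$$V'(x)\int h^2e^V\le\int h^2(e^V)'\le2\Big(\int h^2e^V\Big)^{1/2}\Big(\int h'^2e^V\Big)^{1/2}.$$
The left half-line is symmetric, so (3) gives $\mu_n\ge V'(x)^2/4\ge L\lambda_1$ for all $n$.

In (5), use this bound for $n\le L$, and use $\mu_n\ge\lambda_n^J$ for $n>L$. Letting $J\uparrow\mathbb R$ gives
$$\Big(\frac{H(x)}{\bar P(x)}\Big)^2\ge\Big(1-\frac1L\Big)^Ld_L^{-2}\ge\frac1{4d_L^2}.$$
On the other hand, $\bar P\le p/V'$ and $g'\le V'g/2$ on $[s_0,\infty)$. Hence
$$H(x)=g(x)\bar P(x)+\int_x^\infty g'\bar P\le g(x)\bar P(x)+\tfrac12H(x).$$
Together these estimates give $1/g(x)\le4d_{L(x)}$.

Write $\{s\ge s_0:L(s)\ge n\}=[x_n,\infty)$. Since $V'\le V'^2\gamma/\lambda_1\le8L\gamma$, we obtain
$$\int_{s_0}^\infty\frac{V'}{\tilde g}\le8\sum_{n\ge1}\int_{x_n}^\infty\frac{\gamma}{\tilde g}\le8\sum_{n\ge1}\frac1{\tilde g(x_n)}\le C\sum_{n\ge1}d_n .$$
So divergence of the integral forces divergence of the series. ∎

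## Summary

We have related the distribution of the first harmonic to the delta values:

- The delta values below $\frac{k^2}{4(k-1)}\lambda_1$ bound the product of its one-sided weak $k$th moments. Reflectionless sources attain the bound up to an absolute factor.
- For a symmetric source, $\lambda_n\ge n\lambda_1$ forces Gaussian tails.
- If $\sum d_n=\infty$, polynomials in the first harmonic approximate every square integrable function of the source.
- For the sources of Theorem 3, this condition is also necessary. We do not claim necessity outside that class.

A discrete spectrum therefore does not by itself justify the polynomial removal step of xSFA. For $p\propto e^{-|s|^\alpha}$ with $1<\alpha<2$, some nonzero function of the source is orthogonal to every polynomial in its first harmonic.

## A Appendix

### A.1 The Two-Sided Carleman Criterion

*Proof of Lemma 2.* We construct polynomials whose values on the imaginary axis are much larger than their norms. We obtain them by the standard device of rounding the measure of a logarithmic potential.

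*Scales.* The ratios $a_l^\pm=m_l^\pm/m_{l-1}^\pm$ are nondecreasing by the Cauchy-Schwarz inequality. Carleman's inequality $\sum(x_1\cdots x_l)^{1/l}\le e\sum x_l$ shows that $\sum(a_l^+a_l^-)^{-1/2}=\infty$. By monotonicity, the sum over multiples of $4$ also diverges. Choose factors $\xi_l\ge12$ tending slowly to infinity, so that $A_l^\pm=\xi_la_l^\pm\ge1$ and
$$S_N=\sum_{l\le N,\ 4\mid l}(A_l^+A_l^-)^{-1/2}\to\infty .$$
Put $U(0)=1$. For $\pm t>0$, put
$$U(t)=\prod_{l\ge1}\max\Big(1,\frac{|t|}{2a_l^\pm}\Big)\le\sum_{n\ge0}\frac{m_0^\pm|t|^n}{2^nm_n^\pm}.$$
Then $U\in L^1(\rho)$.

*A potential.* Let $\ell$ map $[-2A_l^-,2A_l^+]$ affinely onto $[-1,1]$. Let $G_l=\log|\ell+\sqrt{\ell^2-1}|$ be the Green function of the complement of that interval, with pole at infinity. Locally, it is the real part of a primitive of $((z-2A_l^+)(z+2A_l^-))^{-1/2}$. These two descriptions give:

- $G_l(t+i)\le(A_l^+A_l^-)^{-1/2}$ for $-A_l^-\le t\le A_l^+$;
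- $G_l(t+i)\le\log(2|\ell(t+i)|+1)\le\log(6|t|/A_l^\pm)\le\log(|t|/2a_l^\pm)$ for $\pm t>A_l^\pm$;
- $G_l(iy)\sim\frac y2(A_l^+A_l^-)^{-1/2}$ as $l\to\infty$, for fixed $y>0$.

Put $u_N=\sum_{l\le N,\ 4\mid l}G_l$. Since the $a_l^\pm$ are nondecreasing,
$$u_N(t+i)\le S_N+\tfrac14\log U(t),\qquad u_N(iy)\sim\tfrac y2S_N. \tag{15}$$

*Rounding.* Up to a constant, $u_N(z)=\int\log|z-t|\,d\sigma(t)$, where $\sigma$ is a finite sum of arcsine distributions. Let $Q_N$ be a polynomial whose zeros are the jump points of $t\mapsto\lfloor\sigma(-\infty,t]\rfloor$, each simple. Normalize it by $\log|Q_N(i)|=u_N(i)$.

The rounding error has compact support and modulus at most $1$. By integration by parts, $|u_N(z)-\log|Q_N(z)||$ is therefore at most the total variation of $t\mapsto\log|(z-t)/(i-t)|$. For $\operatorname{Im}z\ge1$, this function is bounded in modulus by $\log(2+|z|)$. It vanishes at $\pm\infty$ and has at most two turning points. Hence
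$$\big|u_N(z)-\log|Q_N(z)|\big|\le4\log(2+|z|)\qquad(\operatorname{Im}z\ge1).$$
The zeros of $Q_N$ are real, so (15) gives
$$|Q_N(t)|\le|Q_N(t+i)|\le(3+|t|)^4\,U(t)^{1/4}e^{S_N}.$$
Thus $\|Q_N\|_{L^2(\rho)}\le Ce^{S_N}$. By (15) again, $|Q_N(iy)|/\|Q_N\|_{L^2(\rho)}\to\infty$ for every $y>2$.

*Conclusion.* Let a real $v\in L^2(\rho)$ be orthogonal to all polynomials. Since $(Q_N(t)-Q_N(z))/(t-z)$ is a polynomial in $t$,
$$\int\frac{v\,d\rho}{t-z}=\frac1{Q_N(z)}\int\frac{Q_Nv\,d\rho}{t-z}.$$
The right side tends to $0$ at $z=iy$ for every $y>2$. So the Cauchy transform of $v\,d\rho$ vanishes in the upper half-plane, and $v=0$. ∎
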